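\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\iloco}{\mathrm{iLOCO}}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Leaving Out Many Interactions at Once:\\ A Sharp Threshold for Gaussian and Pairwise Markov Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-out scores such as iLOCO assess feature interactions one at a time, but screening discards many of them together. For independent features, the increase in optimal squared-error risk from discarding a family of interactions is at most the sum of the individual increases. We determine how much dependence this principle tolerates. Suppose the features follow a pairwise Markov random field with spectral coupling strength $\rho<1/s$. We prove that the joint increase is then at most $1/(1-s\rho)$ times the sum, for every square-integrable regression function, every family of interactions of order at most $s$, and any number $M$ of features. The constant is optimal, already for Gaussian features. A Gaussian design with condition number $K$ has $\rho=1-1/K$, so a dimension-free bound for pairwise interactions holds over all such designs exactly when $K<2$. For every $s\ge2$ and $K>s/(s-1)$, we construct Gaussian examples in which the population iLOCO scores of a family of order-$s$ interactions sum to at most $\exp(-c\sqrt M)$, yet discarding the family loses all of the explained variance. Interactions can therefore mask one another in well-conditioned designs, which single features cannot do.
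\end{abstract}

\section{Introduction}

Interaction scores are computed separately and acted on jointly. An analyst scores each candidate interaction by the accuracy lost when it alone is left out, keeps those with large scores, and drops the rest. The iLOCO metric of Little, Zheng and Allen \cite{iloco} equips such scores with confidence intervals, and its authors point to screening among many candidates as a main open challenge. Any screening rule of this kind rests on a premise: interactions that are individually dispensable are jointly dispensable.

For independent features the premise is a union bound over the terms of the functional ANOVA decomposition. For dependent features it needs proof, because one effect can stand in for another. This masking is well understood for single features. In a Gaussian design with condition number $K$, removing a set of features costs at most $K$ times the sum of their leave-one-covariate-out (LOCO) scores, whatever the regression function and the dimension. An interaction of order $s$ involves only $s$ features, so one might expect a similar bound with a constant such as $K^s$.

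We show that this expectation is wrong, and we find the correct constant. It equals $K/(s-(s-1)K)$ when $K<s/(s-1)$, and it is infinite otherwise. For pairwise interactions, the threshold is a condition number of two.

\subsection{Related Works}

LOCO is due to Lei et al.\ \cite{lei}, and its behavior under correlation is studied in \cite{verdinelli}. With independent features, population iLOCO equals the superset importance of \cite{hooker,liuowen}. Interaction screening is used to simplify black-box models in \cite{hooker,choi}. Sorokina et al.\ \cite{sorokina} score an interaction by refitting with that interaction prohibited, and K\"onig et al.\ \cite{konig} use such refits to separate interaction from dependence. Existence and stability of ANOVA decompositions with dependent features are studied in \cite{stone,idrissi,ferrere}. For our question, the standard comparison with a product measure gives a constant equal to the ratio of the upper and lower bounds on the joint density. That ratio is typically exponential in $M$, and it is infinite for correlated Gaussians.

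The case $s=1$ of our question is the Efron--Stein inequality \cite{efronstein} under dependence, which is the spectral gap of the Gibbs sampler. It is known for Gaussians \cite{amit}, and Eldan, Koehler and Zeitouni \cite{ekz} obtain the constant $1/(1-\rho)$ for Ising models. Higher-order concentration \cite{gotze} and low-degree approximation \cite{cgmv} have also been developed for weakly dependent variables. Those results organize interactions by degree, whereas screening removes an arbitrary family. We know of no earlier dimension-free bound for arbitrary families with $s\ge2$, and of no earlier example showing that one can fail in a well-conditioned design.

Our proofs borrow two ideas. The upper bound writes the feature law as a Gaussian mixture of product measures \cite{bb} and follows the mixture in small steps, as in stochastic localization \cite{ekz,cheneldan}. Its self-bounding form resembles the trickle-down argument of \cite{akv}. Our new ingredient is a bound on how far multiplication by a feature moves a function out of the pruned model (Lemma~\ref{lem:product}). The lower bound uses the locally consistent distributions for the pigeonhole principle from proof complexity \cite{dmr}. The device of encoding a constraint satisfaction problem in a non-orthogonal basis appears in quantum computing \cite{bzf}.

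\subsection{Contributions}

We make two contributions, both at the population level and for squared error. First, for pairwise Markov random fields with coupling strength $\rho<1/s$, we prove that the cost of leaving out interactions of order at most $s$ is subadditive up to the factor $1/(1-s\rho)$ (Theorem~\ref{thm:upper}). Second, we give one family of Gaussian designs that attains this factor in the limit below the threshold and exhibits masking of size $\exp(c\sqrt M)$ above it (Theorem~\ref{thm:lower}). Together these identify the optimal dimension-free constant for Gaussian features at every order $s\ge2$ and every condition number.

\section{Interaction Scores under Dependence}

\subsection{Review: LOCO and iLOCO Metrics}

Let $X=(X_1,\dots,X_M)$ have coordinates in standard Borel spaces. Throughout, its law $\mu$ has the same null sets as some product probability measure $\nu=\nu_1\otimes\dots\otimes\nu_M$. Let $Y$ be square integrable, put $f=\E[Y\mid X]$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. For $A\subseteq[M]$, let $P_Af=\E[f\mid X_{-A}]$. Leaving out the features in $A$ increases the optimal squared-error risk by $\Delta_A=\|f-P_Af\|^2$. The population version of the metric in \cite{iloco} is
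\[
\iloco_S(f)=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|+1}\Delta_A .
\]
Under independence it equals $\sum_{u\supseteq S}\|f_u\|^2$, where $f=\sum_uf_u$ is the Hoeffding decomposition \cite{hoeffding}.

\subsection{Leaving Out a Family of Interactions}

When the features in $S$ are conditionally dependent, $\iloco_S$ mixes interaction with redundancy and can be negative \cite{iloco,konig}. We therefore work with the cost of prohibiting an interaction.

\begin{definition}
For nonempty $S\subseteq[M]$, let $\cN_S$ be the set of $p\in L^2(\mu)$ that can be written almost everywhere as $p(x)=\sum_{j\in S}g_j(x_{-j})$ with measurable $g_j$. For a family $\cS$ of nonempty sets, define
\[
V_\cS=\bigcap_{S\in\cS}\cN_S,\qquad D_\cS(f)=\inf_{p\in V_\cS}\|f-p\|^2,\qquad I_S(f)=D_{\{S\}}(f).
\]
\end{definition}

Thus $I_S$ is the increase in optimal risk when the features in $S$ may not interact, and $D_\cS$ is the increase when every interaction in $\cS$ is prohibited. For a single feature, $I_{\{j\}}$ is its LOCO score. Let $\cU(\cS)$ be the collection of sets that contain some member of $\cS$.

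\begin{prop}\label{prop:basic}
\begin{enumerate}
\item[(a)] Each $\cN_S$ is a closed subspace of $L^2(\mu)$.
\item[(b)] Suppose the features in $S$ are conditionally independent given $X_{-S}$. Then $Q_S=\prod_{j\in S}(\mathrm{Id}-P_{\{j\}})$ is the orthogonal projection onto $\cN_S^\perp$, and $I_S(f)=\|Q_Sf\|^2=\iloco_S(f)$.
\item[(c)] Suppose all features are independent. Then $V_\cS=\{p:p_u=0\text{ for all }u\in\cU(\cS)\}$ and $D_\cS(f)=\sum_{u\in\cU(\cS)}\|f_u\|^2$.
\end{enumerate}
\end{prop}

Part (c) gives $D_\cS\le\sum_{S\in\cS}I_S$ for independent features. This is the inequality that we extend.

\subsection{Coupling Strength}

\begin{assump}\label{assump:main}
The law of $X$ has the form
\[
\mu(dx)\propto\exp\Big(\tfrac12\,T(x)^\top J\,T(x)\Big)\,\nu(dx),\qquad T(x)=(T_1(x_1),\dots,T_M(x_M)),
\]
where $T_j$ takes values in $\R^{q_j}$ and $J$ is positive semidefinite with operator norm at most $\rho$. Each feature satisfies one of the following.
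\begin{enumerate}
\item[(i)] $T_j$ is bounded, and for every $h\in\R^{q_j}$ its covariance matrix under the law proportional to $e^{h\cdot T_j}\nu_j$ is at most the identity.
\item[(ii)] $X_j$ is real, $T_j(x_j)=x_j$, and $\nu_j$ has a density $e^{-U_j}$ on $\R$ with $U_j(z)-z^2/2$ convex.
\end{enumerate}
\end{assump}

We call $\rho$ the \emph{coupling strength}. Condition (i) holds whenever the range of $T_j$ has diameter at most two, so it accommodates binary and categorical features. For example, an Ising model with density proportional to $\exp(x^\top Wx/2+h\cdot x)$ on $\{\pm1\}^M$ has $J=W-\lambda_{\min}(W)I$ and $\rho=\lambda_{\max}(W)-\lambda_{\min}(W)$.

Condition (ii) covers Gaussians. Suppose the covariance matrix has condition number $K$. Center and rescale so that the precision matrix $\Omega$ has largest eigenvalue one. Taking $\nu_j=N(0,1)$ and $J=I-\Omega$ gives
\[
\rho=1-1/K .
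\]
All our quantities are unchanged by invertible transformations of individual features. The same value therefore applies to Gaussian copulas with continuous marginals.

\section{Subadditivity below the Threshold}

\begin{theorem}[Subadditivity]\label{thm:upper}
Suppose Assumption~\ref{assump:main} holds with $\rho<1/s$. Let $\cS_1,\dots,\cS_k$ be families of nonempty sets of size at most $s$. Then for every $f\in L^2(\mu)$,
\[
D_{\cS_1\cup\dots\cup\cS_k}(f)\le\frac1{1-s\rho}\sum_{i=1}^kD_{\cS_i}(f).
\]
In particular, $D_\cS(f)\le(1-s\rho)^{-1}\sum_{S\in\cS}I_S(f)$ for every such family $\cS$.
\end{theorem}

There is no restriction on $M$, on how the sets overlap, or on the smoothness or interaction order of $f$. For an Ising model, taking $s=1$ and all singletons recovers the inequality of \cite{ekz}.

The order $s$ enters through one observation. If a set $u$ contains a prohibited interaction, at most $s$ of its elements can repair it by being deleted, however large $u$ is. In the proof we turn on the coupling gradually. The observation implies that the reciprocal of the constant in the inequality falls at a rate of at most $s\rho$.

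The theorem also yields a certificate for simplifying a fitted model $\hat f$. For each $S\in\cS$, take any surrogate $g_S\in\cN_S$. Under the hypotheses of the theorem,
\[
D_\cS(\hat f)\le\frac1{1-s\rho}\,\E\sum_{S\in\cS}\big(\hat f(X)-g_S(X)\big)^2 .
\]
The right side is a single mean. One upper confidence bound from held-out features therefore covers the whole family, with no multiplicity correction.

\section{Masking above the Threshold}

Fix $s\ge2$ and $K>1$. For $n\ge2$, take $m=(s-1)n+1$ groups of $n$ features each, so that $M=mn$. Set
\begin{equation}\label{eq:design}
X_{ik}=Z_{ik}+\sqrt{\beta}\,\xi_i,\qquad \beta=\frac{K-1}{n},\qquad i\in[m],\ k\in[n],
\end{equation}
where all $Z_{ik}$ and $\xi_i$ are independent standard Gaussians. The correlation matrix has condition number $K$, and every pairwise correlation is at most $(K-1)/n$. The interactions to be screened are those among $s$ features that share their second index:
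\[
\cS_n=\big\{A\times\{k\}:\ A\subseteq[m],\ |A|=s,\ k\in[n]\big\}.
\]
The features in each $S\in\cS_n$ belong to different groups, so Proposition~\ref{prop:basic}(b) gives $I_S=\iloco_S$. Our lower bounds thus apply to iLOCO exactly as it is defined in \cite{iloco}.

\begin{theorem}[Sharpness and masking]\label{thm:lower}
Let $\rho=1-1/K$ and suppose $\rho\ne1/s$. In the design \eqref{eq:design} there are polynomials $f_n$ of degree $m$, with mean zero and variance one, such that $D_{\cS_n}(f_n)=1$ and the following hold.
\begin{enumerate}
\item[(a)] If $\rho<1/s$, then $\sum_{S\in\cS_n}\iloco_S(f_n)\to1-s\rho$ as $n\to\infty$.
\item[(b)] If $\rho>1/s$, there is $c=c(s,K)>0$ such that $\sum_{S\in\cS_n}\iloco_S(f_n)\le e^{-c\sqrt M}$ for all large $n$.
\end{enumerate}
\end{theorem}

In part (b), any one interaction can be prohibited at almost no cost. Once all are prohibited, the best remaining predictor is a constant.

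The reason is the pigeonhole principle. A product of one feature from each group assigns $m$ pigeons to $n$ holes, so some hole receives $s$ pigeons and the product contains a prohibited interaction. Every proper subset of the pigeons, however, can be housed legally. The common factors $\xi_i$ shift the variance of a polynomial toward such subsets. Above the threshold, the full set of pigeons carries an exponentially small share.

\begin{cor}[The optimal constant]\label{cor:constant}
For $s\ge2$, let $C(s,K)$ be the least constant such that $D_\cS(f)\le C(s,K)\sum_{S\in\cS}I_S(f)$ for all Gaussian designs with condition number at most $K$, in all dimensions, for all $f\in L^2(\mu)$ and all families of sets of size at most $s$. Then
\[
C(s,K)=\begin{cases}\dfrac{K}{s-(s-1)K},&K<\dfrac s{s-1},\\[3mm] \infty,&K\ge\dfrac s{s-1}.\end{cases}
\]
\end{cor}

\begin{proof}
For $K=1$ use Proposition~\ref{prop:basic}(c). For $1<K<s/(s-1)$, combine Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). The remaining case follows because $C(s,K)$ is nondecreasing in $K$.
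\end{proof}

No choice of test can reveal the masked interactions individually at a feasible sample size.

\begin{cor}[Limits of one-at-a-time inference]
In Theorem~\ref{thm:lower}(b), let $Y=f_n(X)+\epsilon$ with independent $\epsilon\sim N(0,1)$, and let $S\in\cS_n$. Any level-$\alpha$ test of $\E[Y\mid X]\in\cN_S$ based on $N$ independent observations has power at most $\alpha+\frac12\big(Ne^{-c\sqrt M}\big)^{1/2}$. This holds even if the laws of $X$ and $\epsilon$ are known.
\end{cor}

\begin{proof}
Replace $f_n$ by its projection onto $\cN_S$. The Kullback--Leibler divergence between the two laws of the sample is $NI_S(f_n)/2$. Apply Pinsker's inequality.
\end{proof}

\section{Discussion}

Screening interactions is more fragile than screening features. For single Gaussian features, masking is bounded by the condition number. For interactions of order $s$, a dimension-free guarantee holds up to coupling strength $1/s$ and no further. In particular, no fixed amount of dependence is safe at all orders. Beyond the threshold, small individual scores do not justify dropping a family, and the reduced model should be refitted and checked as a whole.

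Our results leave several questions open. The masking examples have degree of order $\sqrt M$, so they do not rule out better guarantees for regression functions of low interaction order. We have proved sharpness for Gaussian features only, and a restricted class such as Ising models could have a larger threshold. We also do not know the exact growth rate in $M$ above the threshold, or whether Theorem~\ref{thm:upper} extends to log-concave laws that are not pairwise.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}

\paragraph{Proof of (a).} For measurable $p$, define the alternating sum
\[
\nabla_Sp(x,x')=\sum_{A\subseteq S}(-1)^{|A|}\,p(x'_A,x_{-A}).
\]
Each map $(x,x')\mapsto(x'_A,x_{-A})$ sends $\nu\otimes\nu$ to $\nu$, so $\nabla_Sp$ is well defined up to null sets. For $p\in L^2(\mu)$,
\begin{equation}\label{eq:alt}
p\in\cN_S\iff\nabla_Sp=0\quad(\nu\otimes\nu)\text{-almost everywhere}.
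\end{equation}
Indeed, if a function does not depend on some $x_j$ with $j\in S$, its terms in the alternating sum cancel in pairs. Conversely, by Fubini's theorem we can fix $x'$ with $\nabla_Sp(\cdot,x')=0$ almost everywhere and solve for the term $A=\emptyset$. The condition in \eqref{eq:alt} is linear and passes to almost everywhere limits, which proves (a).

\paragraph{Proof of (b).} By conditional independence, the projections $P_{\{j\}}$ for $j\in S$ commute, and their product over $j\in A$ is $P_A$. Hence $Q_S=\sum_{A\subseteq S}(-1)^{|A|}P_A$ is an orthogonal projection. Since $\Delta_A=\|f\|^2-\|P_Af\|^2$,
\[
\|Q_Sf\|^2=\sum_{A\subseteq S}(-1)^{|A|}\|P_Af\|^2=\iloco_S(f).
\]
If $Q_Sp=0$, the expansion of $Q_S$ shows that $p\in\cN_S$. Conversely, let $p\in\cN_S$, and let $X'_S$ be a conditionally independent copy of $X_S$ given $X_{-S}$. The law of $(X,X'_S)$ is absolutely continuous with respect to $\nu\otimes\nu_S$, so $\nabla_Sp(X,X')=0$ almost surely. Each term of this sum is, up to sign, distributed as $p(X)$. Taking the conditional expectation given $X$ gives $Q_Sp=0$. Thus $\ker Q_S=\cN_S$.

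\paragraph{Proof of (c).} Under independence, (b) applies to every $S$, and $Q_Sp=\sum_{u\supseteq S}p_u$. The claim follows from the orthogonality of the Hoeffding components. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Put $\cS=\cS_1\cup\dots\cup\cS_k$, $V=V_\cS$ and $\cU=\cU(\cS)$. We first assume that every feature satisfies condition (i). Write $T^1,\dots,T^q$ for the scalar coordinates of $T$, and let $b=\sup_x|T(x)|$.

For $t\in[0,1]$ and $h\in\R^q$, define the finite, unnormalized measure
\[
\mu_{t,h}(dx)=\exp\Big(\tfrac t2\,T^\top JT+h\cdot T\Big)\nu(dx).
\]
Then $\mu_{0,h}$ is a multiple of a product measure, and $\mu_{1,0}$ is a multiple of $\mu$. Each density is bounded above and away from zero. All these measures therefore have the same square-integrable functions, and $V$ is the same closed subspace for all of them.

Let $\eta_\delta\sim N(0,\delta J)$. The Gaussian moment generating function gives
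\begin{equation}\label{eq:mixture}
\mu_{t+\delta,h}=\E\,\mu_{t,h+\eta_\delta}.
\end{equation}
Define
\[
D_{t,h}(f)=\inf_{p\in V}\int(f-p)^2\,d\mu_{t,h},\qquad \Phi_{t,h}(f)=\E\,D_{0,h+\eta_t}(f).
\]
Changing $h$ to $h'$ changes $D_{t,h}(f)$ by a factor of at most $e^{b|h-h'|}$, so these expectations exist and are finite. Adding independent Gaussians gives $\Phi_{t+\delta,h}=\E\,\Phi_{t,h+\eta_\delta}$. Let $\mathsf A(t,\gamma)$ denote the statement
\[
\gamma\,D_{t,h}(f)\le\Phi_{t,h}(f)\quad\text{for all $h$ and all square-integrable $f$}.
\]
We use two lemmas, which are proved below.

\begin{lemma}\label{lem:product}
For all $h$ and all $p_1,\dots,p_q\in V$,
\[
D_{0,h}\Big(\sum_aT^ap_a\Big)\le s\sum_a\int p_a^2\,d\mu_{0,h}.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
There is a constant $C$, depending only on $b$ and $J$, with the following property. If $0<\gamma\le1$, $0\le t<t+\delta\le1$ and $\mathsf A(t,\gamma)$ holds, then $\mathsf A(t+\delta,\ \gamma-s\rho\delta-C\delta^{3/2})$ holds.
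\end{lemma}

\paragraph{Bounded statistics.} The statement $\mathsf A(0,1)$ is an identity. Take $\delta=1/\ell$, with the integer $\ell$ so large that $s\rho+C\delta^{1/2}<1$. Applying Lemma~\ref{lem:step} $\ell$ times gives $\mathsf A(1,1-s\rho-C\delta^{1/2})$. Letting $\ell\to\infty$ gives $\mathsf A(1,1-s\rho)$. In particular, the constant $C$ disappears from the result.

Now take any $g_i\in V_{\cS_i}$ for $i=1,\dots,k$. Since $\cU=\bigcup_i\cU(\cS_i)$, Proposition~\ref{prop:basic}(c) applied to the product measure $\mu_{0,h}$ yields
\[
D_{0,h}(f)\le\sum_i\int(f-g_i)^2\,d\mu_{0,h}\quad\text{for every }h.
\]
Average over $h=\eta_1$ and use \eqref{eq:mixture}:
\[
(1-s\rho)\,D_{1,0}(f)\le\Phi_{1,0}(f)\le\sum_i\int(f-g_i)^2\,d\mu_{1,0}.
\]
Normalizing the measure and minimizing over the $g_i$ proves the theorem in this case.

\paragraph{Unbounded statistics.} Let $B_\ell$ be the product set obtained by restricting each feature of type (ii) to $[-\ell,\ell]$. We use the following case of the Brascamp--Lieb inequality \cite{bl}: a probability density $e^{-U}$ on an interval, with $U(z)-z^2/2$ convex, has variance at most one. It shows that the restricted features satisfy (i).

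The restriction of a function in $V_{\cS_i}$ has no $\cS_i$-interaction on $B_\ell$. The case already proved therefore gives a function $p_\ell$ on $B_\ell$ with no $\cS$-interaction there and
\[
\int_{B_\ell}(f-p_\ell)^2\,d\mu\le\Lambda:=\frac1{1-s\rho}\sum_iD_{\cS_i}(f).
\]
Set $p_\ell=f$ outside $B_\ell$. A subsequence converges weakly in $L^2(\mu)$ to some $p$ with $\|f-p\|^2\le\Lambda$.

Fix $\ell_0$. The functions with no $\cS$-interaction on $B_{\ell_0}$ form a closed subspace, which contains $p_\ell$ for all $\ell\ge\ell_0$. This subspace is weakly closed, so it contains $p$. Hence $\nabla_Sp=0$ almost everywhere on $B_{\ell_0}\times B_{\ell_0}$, for every $S\in\cS$ and every $\ell_0$. By \eqref{eq:alt}, $p\in V$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Normalize $\mu_{0,h}$ to a probability measure, and take norms, expectations and Hoeffding components with respect to it. Group the $p_a$ by feature into $\R^{q_j}$-valued functions $p^{(j)}$. Then $F=\sum_aT^ap_a=\sum_jF^{(j)}$, where $F^{(j)}=T_j\cdot p^{(j)}$.

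Fix $u\in\cU$. Multiplication by a function of $x_j$ commutes with averaging over any other coordinate. Thus the component $F^{(j)}_u$ depends only on the components of $p^{(j)}$ indexed by $u\cup\{j\}$ and $u\setminus\{j\}$. The first vanishes by Proposition~\ref{prop:basic}(c), since $u\cup\{j\}\in\cU$. The second vanishes unless $u\setminus\{j\}\notin\cU$. Call $j$ \emph{critical} for $u$ when $u\setminus\{j\}\notin\cU$.

A critical index lies in every member of $\cS$ contained in $u$, so there are at most $s$ of them. For critical $j$,
\[
F^{(j)}_u=(T_j-\E T_j)\cdot p^{(j)}_{u\setminus\{j\}},\qquad\text{and so}\qquad\|F^{(j)}_u\|^2\le\|p^{(j)}_{u\setminus\{j\}}\|^2,
\]
by independence and the covariance bound in (i). The Cauchy--Schwarz inequality now gives
\[
\sum_{u\in\cU}\|F_u\|^2\le s\sum_{u\in\cU}\sum_{j\in u}\|p^{(j)}_{u\setminus\{j\}}\|^2\le s\sum_j\|p^{(j)}\|^2 .
\]
The left side is the squared distance from $F$ to $V$.
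\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $f$ and $h$. In this proof, norms and inner products are those of $L^2(\mu_{t,h})$, and $\Pi$ is the orthogonal projection onto $V$ in that space. Let $g=f-\Pi f$, so that $\|g\|^2=D_{t,h}(f)$.

\emph{Step 1: the residual stays nearly orthogonal to $V$ after multiplication by $T$.} Put $p_a=\Pi(T^ag)$ and $F=\sum_aT^ap_a$. Apply $\mathsf A(t,\gamma)$ to $F$, followed by Lemma~\ref{lem:product} and \eqref{eq:mixture}:
\[
\gamma\|F-\Pi F\|^2\le\Phi_{t,h}(F)\le s\sum_a\E\int p_a^2\,d\mu_{0,h+\eta_t}=s\sum_a\|p_a\|^2 .
\]
Since $g\perp V$, we also have
\[
\sum_a\|p_a\|^2=\langle g,F\rangle=\langle g,F-\Pi F\rangle\le\|g\|\,\|F-\Pi F\| .
\]
Combining the two displays gives
\begin{equation}\label{eq:boundary}
\sum_a\|\Pi(T^ag)\|^2\le\frac s\gamma\,\|g\|^2 .
\end{equation}

\emph{Step 2: the effect of one tilt.} Let $\eta\in\R^q$ and $y=b|\eta|$, so that $|\eta\cdot T|\le y$. For $p\in V$,
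\[
\int(g-p)^2e^{\eta\cdot T}d\mu_{t,h}\ge\int g^2e^{\eta\cdot T}d\mu_{t,h}-2\big\langle\Pi(ge^{\eta\cdot T}),p\big\rangle+e^{-y}\|p\|^2 .
\]
Minimizing over $p$ gives
\begin{equation}\label{eq:tilt}
D_{t,h+\eta}(f)\ge\int g^2e^{\eta\cdot T}d\mu_{t,h}-e^{y}\,\|\Pi(ge^{\eta\cdot T})\|^2 .
\end{equation}
We have $\Pi g=0$, $\|\Pi(g\,\eta\cdot T)\|\le y\|g\|$ and $|e^{\eta\cdot T}-1-\eta\cdot T|\le y^2e^y/2$. Therefore
\begin{equation}\label{eq:taylor}
e^{y}\,\|\Pi(ge^{\eta\cdot T})\|^2\le\|\Pi(g\,\eta\cdot T)\|^2+3y^3e^{4y}\|g\|^2 .
\end{equation}

\emph{Step 3: averaging over the tilt.} Take $\eta=\eta_\delta$. For $\delta\le1$ we have $\E[3y^3e^{4y}]\le C\delta^{3/2}$, with $C$ depending only on $b$ and $J$. By $J\preceq\rho I$ and \eqref{eq:boundary},
\[
\E\|\Pi(g\,\eta\cdot T)\|^2=\delta\sum_{a,a'}J_{aa'}\langle p_a,p_{a'}\rangle\le\frac{s\rho\delta}\gamma\,\|g\|^2 .
\]
By \eqref{eq:mixture}, the first term on the right of \eqref{eq:tilt} has expectation $\int g^2\,d\mu_{t+\delta,h}\ge D_{t+\delta,h}(f)$. Since $J$ is positive semidefinite, $\mu_{t,h}\le\mu_{t+\delta,h}$, and so $\|g\|^2\le D_{t+\delta,h}(f)$. Substituting these bounds into \eqref{eq:tilt} and \eqref{eq:taylor} gives
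\[
\E\,D_{t,h+\eta_\delta}(f)\ge\Big(1-\frac{s\rho\delta}\gamma-C\delta^{3/2}\Big)D_{t+\delta,h}(f).
\]
Finally, $\Phi_{t+\delta,h}(f)=\E\,\Phi_{t,h+\eta_\delta}(f)\ge\gamma\,\E\,D_{t,h+\eta_\delta}(f)$ by $\mathsf A(t,\gamma)$. As $\gamma\le1$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Write
\[
r=s-1,\qquad \lambda=r(K-1),\qquad \tau=(1-\rho/n)^{-1}.
\]
Then $m=rn+1$ and $1-\lambda=K(1-s\rho)$, so $\lambda<1$ exactly when $\rho<1/s$. Also $\tau\le K$, and $\tau\to1$ as $n\to\infty$.

We regard $\sigma\in[n]^m$ as an assignment of $m$ pigeons to $n$ holes. For $w:[n]^m\to\R$, let
\[
f_w=\sum_\sigma w(\sigma)\prod_{i=1}^mX_{i,\sigma(i)} .
\]
For $L\subseteq[m]$, let $w_L(\sigma_L)$ be the sum of $w$ over all extensions of the partial assignment $\sigma_L\in[n]^L$. Let $v(\sigma_L)=\sum_k\binom{|\sigma_L^{-1}(k)|}{s}$ count the $s$-sets of pigeons in $L$ that share a hole.

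\begin{lemma}\label{lem:forms}
Every $f_w$ is orthogonal to $V_{\cS_n}$. Moreover,
\begin{align}
\|f_w\|^2&=\sum_{L\subseteq[m]}\beta^{m-|L|}\sum_{\sigma_L}w_L(\sigma_L)^2,\label{eq:norm}\\
\sum_{S\in\cS_n}\iloco_S(f_w)&=\tau^s\sum_{L\subseteq[m]}\beta^{m-|L|}\sum_{\sigma_L}v(\sigma_L)\,w_L(\sigma_L)^2.\label{eq:energy}
\end{align}
\end{lemma}

The lemma is proved at the end of this section. Constants belong to $V_{\cS_n}$, so for $w\neq0$ the polynomial $f_n=f_w/\|f_w\|$ has mean zero, variance one and $D_{\cS_n}(f_n)=1$. It remains to choose $w$ and bound the ratio of \eqref{eq:energy} to \eqref{eq:norm}.

\paragraph{Proof of (a).} Let $w$ be the indicator that every hole receives at least $r$ pigeons. In such an assignment, one hole receives $s$ pigeons and every other hole receives $r$. Thus $w_L$ counts the completions of this kind, and $v\in\{0,1\}$ wherever $w_L\ne0$. Let $a_d$ and $b_d$ be the contributions to \eqref{eq:norm} of the terms with $|L|=m-d$ and with $v=1$ and $v=0$, respectively. Then \eqref{eq:energy} equals $\tau^s\sum_da_d$.

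A partial assignment contributing to $a_d$ has $s$ pigeons in one hole and $r-\delta_k$ pigeons in each other hole $k$, where $0\le\delta_k\le r$ and $\sum_k\delta_k=d$. It has $d!/\prod_k\delta_k!$ completions. Hence $a_0=m!\,n/(s\,r!^{\,n})$, and
\begin{align*}
a_d&=\binom md\beta^d\,n\sum_\delta\frac{(m-d)!}{s!\prod_k(r-\delta_k)!}\Big(\frac{d!}{\prod_k\delta_k!}\Big)^2\\
&=a_0\,\beta^d\sum_\delta\frac{d!}{\prod_k\delta_k!}\prod_k\binom r{\delta_k}\ \le\ a_0\big(\beta r(n-1)\big)^d\ \le\ a_0\lambda^d .
\end{align*}
Here we used $\binom r{\delta_k}\le r^{\delta_k}$ and the multinomial theorem. It follows that $\sum_da_d\le a_0/(1-\lambda)$.

For $b_d$ with $1\le d\le n$, keep only the partial assignments in which $d-1$ holes have $r-1$ pigeons and all other holes have $r$. For each $L$ there are $\binom n{d-1}(m-d)!\,r^{d-1}/r!^{\,n}$ of these. Each has at least $(n-d+1)\,d!$ completions, obtained by choosing a full hole to receive the extra pigeon. Therefore
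\[
\frac{b_d}{a_0}\ge s\,\beta^d\,d!\binom n{d-1}r^{d-1}\frac{(n-d+1)^2}{n}\ \longrightarrow\ s(K-1)\,d\,\lambda^{d-1}
\]
as $n\to\infty$ with $d$ fixed. By Fatou's lemma, $\liminf_n\sum_db_d/a_0\ge s(K-1)/(1-\lambda)^2$. Consequently
\[
\liminf_{n\to\infty}\frac{\|f_w\|^2}{\sum_{S\in\cS_n}\iloco_S(f_w)}\ge1+\frac{s(K-1)}{1-\lambda}=\frac K{1-\lambda}=\frac1{1-s\rho}.
\]
Theorem~\ref{thm:upper} bounds the same ratio above by $1/(1-s\rho)$ for every $n$. This proves (a).

\paragraph{Proof of (b).} Give each hole $r$ slots. For a proper subset $L\subsetneq[m]$, place the pigeons of $L$ in distinct slots uniformly at random, which is possible because $|L|\le rn$. Let $\pi_L$ be the law of the resulting assignment to holes. These laws are consistent under marginalization, and $v=0$ on their supports. We construct a signed $w$ that has all of them as marginals.

Let $\|\cdot\|_*$ be the $L^2$ norm under the uniform law on $[n]^m$, and let $u_L=n^{|L|}\pi_L$ be the density of $\pi_L$. By consistency, the Hoeffding decomposition under the uniform law reads $u_L=\sum_{A\subseteq L}z_A$, with orthogonal components $z_A$ that do not depend on $L$. Define
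\[
u=\sum_{A\subsetneq[m]}z_A,\qquad w=n^{-m}u .
\]
Then $w_L=\pi_L$ for every proper $L$. Write $U_d=\|u_L\|_*^2$ for $|L|=rn-d$. Every proper subset of $[m]$ lies in one of the $m$ sets of size $rn$, so $\|u\|_*^2\le mU_0$. Only $L=[m]$ contributes to \eqref{eq:energy}, and $v\le m^s$. Hence
\begin{equation}\label{eq:small}
\sum_{S\in\cS_n}\iloco_S(f_w)\le K^sm^{s}\,n^{-m}\|u\|_*^2\le K^sm^{s+1}n^{-m}U_0 .
\end{equation}

We next bound $U_d$ from below. If $|L|=rn-d$ and $\sigma_L$ leaves $\delta_k$ slots empty in hole $k$, then
\[
\pi_L(\sigma_L)=\frac{d!}{(rn)!}\prod_{k=1}^n\frac{r!}{\delta_k!}.
\]
Since $U_d=n^{|L|}\sum_{\sigma_L}\pi_L(\sigma_L)^2$, we obtain
\[
\frac{U_d}{U_0}=n^{-d}\,d!\ \E\prod_k\frac1{\delta_k!},
\]
where the empty slots form a uniformly random $d$-subset of the $rn$ slots. Two distinct random slots lie in the same hole with probability $(r-1)/(rn-1)\le1/n$. Thus $\E\sum_k\binom{\delta_k}2\le d^2/(2n)$. Using $\log(\delta!)\le\binom\delta2$ and Jensen's inequality,
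\[
U_d\ge U_0\,n^{-d}\,d!\,e^{-d^2/(2n)} .
\]

In \eqref{eq:norm}, keep only the sets $L$ of size $rn-d$. There are $\binom m{d+1}\ge\binom{rn}d\ge(rn-d)^d/d!$ of them, and each contributes $n^{-m}(K-1)^{d+1}U_d$. Therefore
\begin{equation}\label{eq:large}
\|f_w\|^2\ge n^{-m}U_0\,(K-1)\Big[\lambda\Big(1-\frac d{rn}\Big)e^{-d/(2n)}\Big]^d .
\end{equation}
Since $\lambda>1$, we can fix $\varepsilon\in(0,1)$ with $\theta=\lambda(1-\varepsilon)e^{-\varepsilon/2}>1$. Take $d=\lfloor\varepsilon n\rfloor$. Dividing \eqref{eq:small} by \eqref{eq:large} gives
\[
\sum_{S\in\cS_n}\iloco_S(f_n)\le\frac{K^sm^{s+1}}{K-1}\,\theta^{-\lfloor\varepsilon n\rfloor}.
\]
As $m\le sn$ and $M\le sn^2$, the right side is at most $e^{-c\sqrt M}$ for some $c=c(s,K)>0$ and all large $n$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
Each group has precision matrix $I-(\rho/n)\mathbf 1\mathbf 1^\top$. The residual of $X_{ik}$ given all other features is therefore
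\[
R_{ik}=\tau\Big(X_{ik}-\frac\rho n\sum_lX_{il}\Big),\qquad\E R_{ik}^2=\tau .
\]
The variables $R_{i1},\dots,R_{in}$ have the same linear span as $X_{i1},\dots,X_{in}$. So $f_w$ is a linear combination of products $\prod_iR_{i,\sigma(i)}$.

Because $m>rn$, each $\sigma$ sends some set $A$ of $s$ pigeons to one hole $k$. Let $S=A\times\{k\}$. The corresponding product has conditional mean zero given $X_{-j}$ for every $j\in S$, so it is fixed by $Q_S$. By Proposition~\ref{prop:basic}(b), it is orthogonal to $\cN_S$ and hence to $V_{\cS_n}$. This proves the first assertion.

Substituting \eqref{eq:design} into $f_w$ gives
\[
f_w=\sum_L\beta^{(m-|L|)/2}\sum_{\sigma_L}w_L(\sigma_L)\prod_{i\in L}Z_{i,\sigma_L(i)}\prod_{i\notin L}\xi_i .
\]
The monomials on the right are orthonormal, which proves \eqref{eq:norm}.

Finally, $\mathrm{Id}-P_{\{(i,k)\}}$ sends $X_{ik}$ to $R_{ik}$, sends $X_{il}$ to zero for $l\ne k$, and commutes with multiplication by features from other groups. For $S=A\times\{k\}$, it follows that
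\[
Q_Sf_w=\prod_{i\in A}R_{ik}\sum_{\sigma:\ \sigma=k\text{ on }A}w(\sigma)\prod_{i\notin A}X_{i,\sigma(i)} .
\]
Expand the last product as before and use the independence of the groups:
\[
\iloco_S(f_w)=\|Q_Sf_w\|^2=\tau^s\sum_{L\supseteq A}\beta^{m-|L|}\sum_{\sigma_L:\ \sigma_L=k\text{ on }A}w_L(\sigma_L)^2 .
\]
Summing over $A$ and $k$ gives \eqref{eq:energy}.
\end{proof}

\end{document}
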